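\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\conj}[1]{\overline{#1}}

\title{Short Proofs of Two Theorems on the\\
Bethe--Salpeter Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao, da Jornada, Yang, Deslippe, and Louie proved that Bethe--Salpeter
eigenvalue problems are equivalent to real Hamiltonian eigenvalue problems.
They also proved that, for definite problems, the Tamm--Dancoff approximation
bounds every positive eigenvalue from above.
We give simpler proofs of both theorems at full strength.
The two directions of the equivalence follow together from two identities
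between constant matrices.
The Tamm--Dancoff bound follows from the inequality
\(\diag\{I,-I\}\preceq\diag\{I,0\}\) by one application of Weyl's
monotonicity principle.
The matrix arithmetic--geometric mean inequality behind the original proof is
not needed, and is recovered as a corollary.

\medskip

\textbf{Keywords:}
Bethe--Salpeter equation, Hamiltonian matrices, Tamm--Dancoff approximation,
Weyl's monotonicity principle
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Light absorbed by a molecule or a solid creates electron--hole pairs, whose
energies are governed by the Bethe--Salpeter equation.
After discretization, these energies are eigenvalues of a matrix
\begin{equation}
\label{eq:H}
H=\begin{bmatrix} A & B \\ -\conj B & -\conj A \end{bmatrix}
\in\mathbb{C}^{2n\times2n},
\qquad A=A\herm,\quad B=B\trans.
\end{equation}
We call such an \(H\) a \emph{Bethe--Salpeter matrix}.
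It factors as \(H=S\Omega\), where
\begin{equation}
\label{eq:factor}
S=\begin{bmatrix} I_n & 0 \\ 0 & -I_n \end{bmatrix},
\qquad
\Omega=\begin{bmatrix} A & B \\ \conj B & \conj A \end{bmatrix},
\end{equation}
and it is called \emph{definite} if \(\Omega\succ0\).%
\footnote{For Hermitian matrices, \(K\succ0\) means that \(K\) is positive
definite, and \(K\preceq L\) means that \(L-K\) is positive semidefinite.
For any matrix with real spectrum, \(\lambda_j(\cdot)\) is the \(j\)th largest
eigenvalue, counted with algebraic multiplicity.}
The \emph{Tamm--Dancoff approximation} (TDA) discards \(B\) and uses the
eigenvalues of \(A\) in place of the positive eigenvalues of \(H\).

The main theorem of Shao et al.~\cite[Theorem~2]{SJYDL2016} says that a
Bethe--Salpeter eigenvalue problem, definite or not, can be turned into a real
Hamiltonian one, and conversely.
Their proof multiplies out a unitary similarity in terms of the real and
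imaginary parts of \(A\) and \(B\), and checks the symmetry of the result.
For the converse it supplies formulas for \(A\) and \(B\), checks their
symmetries, and verifies a second block product.
The recent account of Shan and Shao~\cite[Section~2.1]{SS2026} transforms the
two factors in~\eqref{eq:factor} separately, but it still uses one set of
block formulas for each direction.

The other principal result of that paper~\cite[Theorem~4]{SJYDL2016}, and the
harder of the two, is that \(\lambda_j(H)\leq\lambda_j(A)\) for
\(1\leq j\leq n\) when \(H\) is definite.
The original proof passes to the real Hamiltonian form, squares it, and invokes
an eigenvalue inequality of Bhatia and Kittaneh~\cite{BK2000}.
Mishra~\cite[Lemma~2.4 and Theorem~2.5]{Mishra2026} recently proved the same
bound in the language of symplectic eigenvalues, together with its case of
equality.
That proof counts the negative eigenvalues of \(\Omega-tS\) for generic
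\(t>0\) by Sylvester's law of inertia, compares with \(A-tI_n\) by Cauchy's
interlacing theorem, and converts the counts into the bound by contradiction.
It is the simplest direct proof we have found in the literature.
The bound can also be derived from the interlacing theory of definite pencils
(see~\cite{KV1995,LLB2013}), by compressing \(\Omega-tS\) to its leading block.
Further properties of definite Bethe--Salpeter matrices, including a trace
minimization principle, are developed by Shao and Yang~\cite{SY2017}; we have
not had access to the full text of that chapter, and our comparisons do not
cover it.

In this paper we simplify the proofs of both theorems.
For the equivalence, we translate the properties ``real'' and ``Hermitian''
one at a time.
Each translation is reversible, so neither block formulas nor a separate
converse is required.
For the TDA bound, we compare \(S\Omega\) with a block triangular matrix whose
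spectrum can be read off.
This needs no real form, squaring, spectral parameter, or eigenvalue counting.

The theorems are due to Shao et al., and the tools are classical.
The unitary matrix \(Q\) below is the one in~\cite{SJYDL2016}, and the identity
\(Q\herm SQ=-\mi J\) is recorded in~\cite{SS2026}.
Our test for being real is the device by which Lee~\cite{Lee1980} reduced
centrohermitian matrices to real ones.
Benner and Penke~\cite{BP2020} likewise reason with the symmetries of \(H\)
instead of its blocks.
Discarding a semidefinite term and then applying Weyl's principle is a familiar
step in proofs of singular value inequalities; see~\cite{BK1990}
and~\cite[Section~IX.4]{Bhatia1997}.
Our contribution is the shorter route to the two theorems.

The proofs are given in Section~\ref{sec:properties}.
Section~\ref{sec:consequences} records two consequences of the second proof,
and Section~\ref{sec:conclusions} concludes.

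\section{Structure and spectrum of Bethe--Salpeter matrices}
\label{sec:properties}
The two proofs in this section are independent of each other.

\subsection{Equivalence with real Hamiltonian matrices}
\label{subsec:Hamiltonian}
Let
\[
J=\begin{bmatrix} 0 & I_n \\ -I_n & 0 \end{bmatrix},
\qquad
\Pi=\begin{bmatrix} 0 & I_n \\ I_n & 0 \end{bmatrix},
\qquad
Q=\frac{1}{\sqrt2}
\begin{bmatrix} I_n & -\mi I_n \\ I_n & \mi I_n \end{bmatrix}.
\]
The \emph{real Hamiltonian matrices} are the matrices \(-JM\) with \(M\) real
symmetric.%
\footnote{This agrees with the definition in~\cite{SJYDL2016}, which asks that
\(X\) be real and \(XJ\) symmetric: if \(X=-JM\), then \(XJ=JMJ\trans\).}
The matrix \(Q\) is unitary, and by inspection
\begin{equation}
\label{eq:identities}
\conj Q=\Pi Q, \qquad Q\herm S=-\mi JQ\herm.
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{SJYDL2016}}]
\label{thm:equiv}
A matrix \(H\in\mathbb{C}^{2n\times2n}\) is a Bethe--Salpeter matrix if and
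only if \(H_r=-\mi Q\herm HQ\) is a real Hamiltonian matrix.
\end{theorem}
\begin{proof}
For an arbitrary \(H\), put \(\Omega=SH\) and \(M=Q\herm\Omega Q\).
By~\eqref{eq:identities},
\[
H_r=-JM, \qquad \conj M=Q\herm\bigl(\Pi\conj\Omega\Pi\bigr)Q.
\]
Thus \(M\) is real exactly when \(\Omega=\Pi\conj\Omega\Pi\), that is, when
\(\Omega\) has the block pattern in~\eqref{eq:factor} for some \(A\) and \(B\).
Also, \(M\) is Hermitian exactly when \(\Omega\) is, which for this pattern
means \(A=A\herm\) and \(B=B\trans\).
So \(M\) is real symmetric exactly when \(H\) is of the form~\eqref{eq:H}.
\end{proof}

The map \(H\mapsto H_r\) is therefore a bijection between the two classes, with
inverse \(H=\mi QH_rQ\herm\).
It reduces either eigenvalue problem to the other, since \(H_rx=\mu x\) if and
only if \(H(Qx)=\mi\mu\,Qx\), and it preserves Jordan structure.
The matrix \(H_r\) is the same one as in~\cite{SJYDL2016}.

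\subsection{The Tamm--Dancoff bound}
\label{subsec:TDA}
We use Weyl's monotonicity principle~\cite[Corollary~III.2.3]{Bhatia1997}:
if \(K\preceq L\) are \(m\times m\) Hermitian matrices, then
\(\lambda_j(K)\leq\lambda_j(L)\) for every \(j\).%
\footnote{For completeness, here is the proof.
Order orthonormal eigenbases of \(K\) and \(L\) by decreasing eigenvalue.
By dimension, the span of the first \(j\) vectors for \(K\) and the span of the
last \(m-j+1\) vectors for \(L\) share a unit vector \(x\).
Then \(\lambda_j(K)\leq x\herm Kx\leq x\herm Lx\leq\lambda_j(L)\).}

\begin{theorem}[{\cite[Theorem~4]{SJYDL2016}}]
\label{thm:TDA}
If \(H\) is a definite Bethe--Salpeter matrix, then its eigenvalues are real,
and \(\lambda_j(H)\leq\lambda_j(A)\) for \(j=1\), \(\dotsc\), \(n\).
\end{theorem}
\begin{proof}
Let \(P=\diag\{I_n,0\}\) and \(R=\Omega^{1/2}\).
The matrices \(S\Omega\) and \(P\Omega\) are similar, via \(R\), to the
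Hermitian matrices \(RSR\) and \(RPR\).
Since \(S\preceq P\), we have \(RSR\preceq RPR\), and Weyl's principle gives
\[
\lambda_j(H)=\lambda_j(S\Omega)\leq\lambda_j(P\Omega)
=\lambda_j\biggl(\begin{bmatrix} A & B \\ 0 & 0 \end{bmatrix}\biggr)
=\lambda_j(A),
\]
where the last equality holds because \(A\succ0\) and \(j\leq n\).
\end{proof}

As \(RSR\) is congruent to \(S\), exactly \(n\) eigenvalues of \(H\) are
positive.
The theorem therefore compares each positive eigenvalue with its TDA
counterpart.

\section{Consequences}
\label{sec:consequences}
The proof of Theorem~\ref{thm:TDA} uses neither the symmetry of \(B\) nor the
relation between the two diagonal blocks.
It yields the following statement, which is not needed above and for which we
claim no priority.

\begin{corollary}
\label{cor:general}
Let
\[
\Omega=\begin{bmatrix} A & B \\ B\herm & D \end{bmatrix}\succeq0,
\qquad S=\diag\{I_p,-I_q\},
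\]
where \(A\) is \(p\times p\) and \(D\) is \(q\times q\).
Then \(S\Omega\) has real eigenvalues, and
\(\lambda_j(S\Omega)\leq\lambda_j(A)\) for \(j=1\), \(\dotsc\), \(p\).
If \(\Omega\succ0\), then also
\(\lambda_j(S\Omega)\geq\lambda_j(A-BD^{-1}B\herm)\) for these \(j\).
\end{corollary}
\begin{proof}
Let \(R=\Omega^{1/2}\).
Even if \(R\) is singular, \(X\Omega=(XR)R\) and \(RXR\) have the same
characteristic polynomial for every square \(X\) of the same order.
Since \(A\succeq0\), the proof of Theorem~\ref{thm:TDA} with
\(P=\diag\{I_p,0\}\) gives the upper bound.

Now let \(\Omega\succ0\) and \(C=A-BD^{-1}B\herm\).
The leading block of \(\Omega^{-1}\) is \(C^{-1}\succ0\).
The matrix \(S\Omega^{-1}\) is similar to \((S\Omega)^{-1}\), and \(S\Omega\)
has exactly \(p\) positive eigenvalues.
Applying the upper bound to \(\Omega^{-1}\), we obtain
\[
0<\frac{1}{\lambda_j(S\Omega)}=\lambda_{p+1-j}(S\Omega^{-1})
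\leq\lambda_{p+1-j}(C^{-1})=\frac{1}{\lambda_j(C)}.
\qedhere
\]
\end{proof}

In particular, we recover the inequality that is quoted as Lemma~1
in~\cite{SJYDL2016} and that carries the original proof of
Theorem~\ref{thm:TDA}.

\begin{corollary}[\cite{BK2000}]
\label{cor:AM-GM}
For \(n\times n\) matrices \(A_1\succ0\) and \(A_2\succ0\),
\[
\sqrt{\lambda_j(A_1A_2)}\leq\lambda_j\Bigl(\frac{A_1+A_2}{2}\Bigr),
\qquad j=1,\dotsc,n.
\]
\end{corollary}
\begin{proof}
Let
\[
U=\frac{1}{\sqrt2}\begin{bmatrix} I_n & I_n \\ I_n & -I_n \end{bmatrix},
\qquad \Omega=U\diag\{A_1,A_2\}U\succ0.
\]
The leading block of \(\Omega\) is \((A_1+A_2)/2\).
Since \(U^2=I_{2n}\) and \(USU=\Pi\), the matrix \(S\Omega\) is similar to
\(\Pi\diag\{A_1,A_2\}\), whose characteristic polynomial is
\(\det(t^2I_n-A_1A_2)\).
Hence \(\lambda_j(S\Omega)=\sqrt{\lambda_j(A_1A_2)}\) for \(j\leq n\), and
Corollary~\ref{cor:general} applies.
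\end{proof}

\section{Conclusions}
\label{sec:conclusions}
Both theorems become transparent once the factors of \(H=S\Omega\) are treated
separately.
A change of basis by \(Q\) turns \(S\) into \(-\mi J\) and turns the block
pattern of \(\Omega\) into the property of being real, which is the equivalence
with real Hamiltonian matrices.
The known proof of this fact was already short, and the gain here is the
removal of its block computations and its separate converse.
The gain is larger for the TDA bound.
When \(\Omega\succ0\), raising \(S\) to \(\diag\{I_n,0\}\) cannot lower any
eigenvalue of \(S\Omega\), and the resulting matrix has the TDA eigenvalues as
its nonzero spectrum.

\end{document}
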